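# K Epochs Can Be Worth N^K Samples: A Sharp Ceiling for Data Reuse in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2025) measure the value of $K$ epochs on $N$ samples by the number $N'$ of fresh samples that one-pass SGD needs to reach the same test risk. In their linear regression models, $N'$ is at most about $KN$. This paper asks how large $N'$ can be for an arbitrary bounded data distribution, and shows that the answer is $N^K$. (1) For every noiseless problem and every even $K$, the test risk of reshuffled SGD is at least the $K$-th power of a constant multiple of a one-pass risk. As a consequence, $\liminf_N \log N'/\log N\le K$ for every distribution, with or without label noise. (2) The exponent is attained. On one fixed Zipf-distributed problem, arbitrarily close to a one-hot model, $N'=N^{K+o(1)}$ for every $K$. The gain persists when the one-pass learner may use any learning rate schedule, batch size, momentum, weight decay or averaging. For odd $K$ we prove the weaker general ceiling $N^{O(K)}$, assuming polynomial eigenvalue decay.

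## 1 Introduction

When data are scarce, models are trained for several epochs, and a scaling law must say what a repeated sample is worth. Muennighoff et al. (2023) fitted such a law for language models. Yan et al. (2025) made the question precise for linear regression. They define the *effective dataset size* $N'(K,N)$ as the least number of fresh samples on which tuned one-pass SGD matches tuned $K$-epoch SGD on $N$ samples. The ratio $E(K,N)=N'(K,N)/N$ is the *effective reuse rate*.

In both works, $E(K,N)$ starts along the line $E=K$ and then falls below it. This suggests that $KN$ is the most that $K$ epochs can be worth, since a one-pass run of that length takes as many steps and sees more data. The definition imposes no such bound, however. We therefore ask: *over all linear regression problems, how many fresh samples can $K$ epochs replace?*

The answer is a power of $N$. A repeated sample brings no new information, but it lets SGD remove an error that the same sample created earlier. Fresh samples may take a very long time to reach that error.

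**Our Contributions.**

1. In Section 4, we prove a dimension-free inequality between multi-epoch and one-pass test risks. For even $K$, it limits the growth exponent of $N'(K,N)$ to $K$, with no assumption on the spectrum or on the alignment of the target.
2. In Section 5, we give a Zipf-distributed problem with $E(K,N)=N^{K-1+o(1)}$ for every $K$. In particular, **two epochs on $N$ samples can replace $N^{2-o(1)}$ fresh samples**, for every one-pass gradient method. In a variant, the gain is exponential in $K$ at any fixed learning rate.
3. In Section 6, we show that one-hot inputs, an isotropic prior with a power-law spectrum, and label noise each force a lower ceiling. This explains why the effect is absent from the models of Yan et al.

## 2 Related Work

**Data Reuse in Linear Regression.** Pillaud-Vivien et al. (2018) showed that multiple passes improve sample complexity on hard problems. Lin et al. (2025) identified a range of epochs in which repeated samples behave like fresh ones, up to constants. Yang et al. (2026) developed a mean-field theory for fixed-order epochs. De Sa et al. (2026) computed constant-factor advantages of shuffling over sampling with replacement from a fixed dataset. We know of no earlier distribution-free ceiling on $N'(K,N)$, and of no earlier example with growth $N^K$.

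**Repetition That Outperforms Fresh Data.** Charton and Kempe (2024) and Kopiczko et al. (2026) observed this effect in transformers. The explanations of Dandi et al. (2024) and Liu et al. (2026) rely on feature learning. Wang et al. (2016) gave evidence for it with variance-reduced methods. Our examples use plain SGD on a linear model.

**Origins of the Techniques.** Berthier et al. (2020) and Varre et al. (2021) showed that the gradient noise of one-pass SGD can limit its rate even with noiseless labels. Our one-pass lower bound exploits the same effect. The reversal symmetry of a randomly permuted sweep appears in Sun et al. (2020), and second-moment operators for the Kaczmarz method appear in Agaskar et al. (2014). We combine these two ideas with Hölder's inequality. The main additional step is to pass from parameter error to test risk without paying for the spectrum.

**Comparison with Yan et al. (2025).** We use their algorithm and their definition of $E(K,N)$, and we allow infinite dimension. They determine where $E(K,N)$ saturates in particular models. We determine its largest growth exponent over all models, for each even $K$.

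## 3 Preliminaries

**Notations.** Vectors lie in $\mathbb R^d$ or $\ell^2$, and $v[i]$ is the $i$-th coordinate of $v$. We write $\|v\|_H^2=v^\top Hv$. For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the data distribution unless stated otherwise.

**Linear Regression Problem.** Labels are $y=\langle w^*,x\rangle+\xi$, where $\xi$ is independent of $x$ and has mean zero and variance $\sigma^2$. Inputs are bounded. Rescaling does not change $E(K,N)$, so we assume $\|x\|\le1$ and $\|w^*\|\le1$. Let $H=\mathbb E[xx^\top]$, with eigenvalues $\lambda_j$, and note that $\operatorname{tr}H\le1$. The loss is $\ell(w;x,y)=\frac12(\langle w,x\rangle-y)^2$, and the excess risk is $\mathcal R(w)=\frac12\|w-w^*\|_H^2$.

**Multi-Epoch SGD.** We draw $N$ i.i.d. samples and start from $w_0=0$. Each of $K$ epochs visits the samples in an independent, uniformly random order. Each step is $w\leftarrow w-\eta\nabla\ell(w;x,y)$, with a constant $\eta\in(0,1]$. Define
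$$\bar{\mathcal R}(K,N;\eta)=\mathbb E\,\mathcal R(w_{KN}),\qquad \bar{\mathcal R}^*(K,N)=\inf_{\eta\in(0,1]}\bar{\mathcal R}(K,N;\eta).$$
Let $A^{(k)}$ be the ordered product of the factors $I-\eta xx^\top$ in epoch $k$, and let $M=A^{(K)}\cdots A^{(1)}$. When $\sigma=0$, we have $w_{KN}=(I-M)w^*$.

**Definition 3.1 (Effective Reuse Rate; Yan et al., 2025).**
$$N'(K,N)=\min\{n\ge0:\bar{\mathcal R}^*(1,n)\le\bar{\mathcal R}^*(K,N)\},\qquad E(K,N)=N'(K,N)/N.$$

We call $\rho(n)=\min_{n'\le n}\bar{\mathcal R}^*(1,n')$ the *one-pass learning curve*.

## 4 A Ceiling on Multi-Epoch Scaling for Arbitrary Distributions

### 4.1 Main Results

**Theorem 4.1 (The $K$-th Power Inequality).** Let $\sigma=0$, $N\ge1$ and $\eta\in(0,1]$.

(i) For every distribution and every even $K$,
$$\bar{\mathcal R}(K,N;\eta)\ \ge\ \Big(\frac1{20}\min_{N\le n<2N}\bar{\mathcal R}(1,n;\eta)\Big)^{K}.$$

(ii) Suppose that $\operatorname{tr}H^{1-\gamma}<\infty$ for some $\gamma\in(0,1)$. Then the same inequality holds for every $K\ge2$, with the exponent $K$ replaced by $(1+1/\gamma)K$, and with $20$ replaced by a constant that depends only on $\gamma$ and $\operatorname{tr}H^{1-\gamma}$.

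Thus repetition can reach a very small risk only on problems where one pass already reaches a root of that risk. Inverting the inequality bounds the effective dataset size.

**Theorem 4.2 (Ceiling on the Effective Dataset Size).** Let $K$ be even. For every distribution and every $\sigma\ge0$,
$$\liminf_{N\to\infty}\frac{\log N'(K,N)}{\log N}\le K.$$
If the one-pass learning curve has a scaling exponent, meaning that $\rho(n)=n^{-\varphi+o(1)}$ for some $\varphi\in(0,\infty)$, then
$$E(K,N)\le N^{K-1+o(1)}.$$
For odd $K\ge3$ and $\operatorname{tr}H^{1-\gamma}<\infty$, both bounds hold with $(1+1/\gamma)K$ in place of $K$ on the right.

Theorem 5.1 shows that the exponent $K$ in these two theorems cannot be lowered. Theorem 5.3 shows that the $\liminf$ cannot be replaced by a $\limsup$ for general distributions.

### 4.2 Proof Sketch

We describe the even case. Complete proofs are in Appendices A and B.

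**Step 1: Replacing the Target.** Test risk barely sees directions with small eigenvalues, so it does not control parameter error. We replace $w^*$ by the mean output $\bar w=\mathbb E\,w_{KN}$. This vector satisfies $\bar w\bar w^\top\preceq\eta KN\,H$ for every problem. As a result, $\mathbb E\langle\bar w,M\bar w\rangle^2$ is at most a constant times $\eta KN$ times the $K$-epoch risk.

**Step 2: Reversing an Epoch.** Given the data, the map $\mathcal T(Z)=\mathbb E_\pi[AZA^\top]$ advances second moments by one epoch. It is self-adjoint, because reversing a uniform permutation leaves it uniform. The quantity in Step 1 is a $K$-th spectral moment of $\mathcal T$, so Hölder's inequality bounds the error covariance after one epoch.

**Step 3: Continuing on Fresh Data.** The first epoch is itself a one-pass run. We extend it by fewer than $N$ fresh samples. This gains a factor $(\eta N)^{-1/2}$, which cancels the factor $(\eta N)^{1/K}$ left by the first two steps.

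## 5 A Zipf-distributed Case That Attains the Ceiling

**Problem Setup.** Fix $a>1$. Draw an index $i\ge0$ with probability $p_i$, where $p_0=\frac12$ and $p_i=i^{-a}/(2\zeta(a))$ for $i\ge1$. The corresponding inputs are
$$x^{(0)}=e_0,\qquad x^{(i)}=\epsilon_ie_0+s_ie_i,\qquad s_i=\sqrt{1-\epsilon_i^2}.$$
The target is $w^*=e_0$, and there is no label noise.

**Assumption 5.1 (Overlaps).** The sequence $\epsilon_i\in(0,\frac12]$ is nonincreasing, and $\sum_{i\ge1}\epsilon_i^2/p_i<\infty$.

**Interpretation.** This is a one-hot model in which every rare feature overlaps slightly with one common feature. If sample $i$ arrives before the common feature is learned, SGD writes an error of order $\epsilon_i$ into coordinate $i$. One-pass training keeps this error until feature $i$ appears again, about $1/p_i$ steps later. Multi-epoch training revisits the responsible sample in every epoch. With $\eta=1$, such a visit shrinks the error by a factor $\epsilon_i$.

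To show that the gain does not come from a weak baseline, we compare against a broad class of methods.

**Definition 5.1 (One-Pass Gradient Method).** Given $T$ fresh samples, such a method outputs
$$\hat w=-\sum_{t=1}^Tc_t\nabla\ell(v_t;x_t,y_t).$$
Here $c_t\in\mathbb R$ and $v_t\in\operatorname{span}(x_1,\dots,x_{t-1})$ may depend on $T$, on the distribution, and on the first $t-1$ samples.

This class contains SGD with any predetermined schedules of learning rate, batch size, momentum, weight decay and iterate averaging. No stability condition is imposed. It does not contain coordinatewise preconditioning.

### 5.1 Results on Super-Polynomially Decaying Overlaps

**Theorem 5.1 ($K$ Epochs Are Worth $N^K$ Samples).** Fix any $\epsilon\in(0,\frac12]$ and let $\epsilon_i=\epsilon\, i^{-\log\log(i+15)}$. For every fixed $K\ge1$,
$$\bar{\mathcal R}^*(K,N)=\bar{\mathcal R}^*(1,N)^{K+o(1)},\qquad E(K,N)=N^{K-1+o(1)}.$$
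Moreover, every one-pass gradient method needs $N^{K-o(1)}$ samples to reach expected risk $\bar{\mathcal R}^*(K,N)$.

Combining this with Theorem 4.2 gives, for every even $K$,
$$\max_{\text{distributions}}\ \liminf_{N\to\infty}\frac{\log N'(K,N)}{\log N}=K.$$
The value is the same if the baseline in Definition 3.1 is replaced by the best one-pass gradient method.

### 5.2 Results on Power-Law Overlaps

The proof of Theorem 5.1 uses the largest admissible learning rate, $\eta=1$. With smaller learning rates, the gain can still be exponential in $K$.

**Theorem 5.2.** Let $\epsilon_i=\epsilon\,i^{-\beta}$, with $\epsilon\in(0,\frac12]$ and $\beta>2a$.

(i) For fixed $K$, every one-pass gradient method needs at least $N^{K\frac{2\beta-2a}{2\beta+3a}-o(1)}$ samples to match $\bar{\mathcal R}^*(K,N)$.

(ii) Fix any $\eta\in(0,1]$. For all large $N$ and all $K\le\sqrt N$, every one-pass gradient method needs at least $c\,e^{c\eta K}$ samples to match $\bar{\mathcal R}(K,N;\eta)$.

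### 5.3 Results on Irregular Overlaps

**Theorem 5.3.** There are overlaps satisfying Assumption 5.1 for which $N'(2,N)\ge\exp(N^{1/3}/2)$ for infinitely many $N$.

## 6 Cases with a Lower Ceiling

**Theorem 6.1.** The following bounds hold for all $K$ and $N$.

(i) If $\sigma=0$ and the inputs are one-hot, with $x=\mu_ie_i$ with probability $p_i$, then $E(K,N)\le K$.

(ii) Let $\sigma=0$ and $\lambda_j\asymp j^{-a}$ with $a>1$. Average the risk over an isotropic prior, so that $\bar{\mathcal R}(K,N;\eta)=\frac12\mathbb E\operatorname{tr}(M^\top HM)$. Then $E(K,N)\lesssim K$ for every input distribution with this spectrum.

(iii) If $\sigma>0$, then $E(K,N)\lesssim N$.

The inputs of Section 5 have $\lambda_j\asymp j^{-a}$. The same inputs therefore give $E(K,N)\lesssim K$ under an isotropic prior and $E(K,N)=N^{K-1+o(1)}$ for the target $e_0$. The value of repetition cannot be predicted from the input distribution alone.

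## 7 Conclusion

For even $K$, the largest growth exponent of the effective dataset size in linear regression is exactly $K$. The upper bound comes from the reversal symmetry of reshuffling. It is attained when rare features absorb the early error of a common feature.

Three questions remain open. (i) For odd $K$ we attain the exponent $K$, but our upper bound is larger and needs eigenvalue decay. (ii) The ceiling assumes that the multi-epoch run reshuffles and uses a constant learning rate. Fixed orders and schedules break the symmetry that we use. (iii) Our examples are noiseless and designed to be extremal. We have not tested whether their mechanism contributes to the gains from repetition observed in neural networks.

## Appendix A. Additional Notations and Technical Lemmas

Write $\tau=\eta KN$. Let $F_n$ be the product of the factors $I-\eta xx^\top$ over $n$ fresh inputs, with $F_0=I$. Each $A^{(k)}$ has the same law as $F_N$. The symbol $\mathbb E_\pi$ denotes expectation over the permutations, given the dataset, and $A$ denotes a generic epoch product.

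**Lemma A.1.** Let $u_1,\dots,u_n$ have norm at most $1$, and let $M_t=(I-\eta u_tu_t^\top)\cdots(I-\eta u_1u_1^\top)$. For a vector $v$, put $r_t=\langle u_t,M_{t-1}v\rangle$ and $b_t=\langle u_t,v\rangle$. Then $\|M_n\|\le1$, and
$$\eta\sum_tr_t^2\le\|v\|^2,\qquad \|(I-M_n)v\|^2\le\eta\sum_tb_t^2,\qquad \sum_tr_t^2\le4\sum_tb_t^2.$$

*Proof.* Since $\eta\|u_t\|^2\le1$, we have $\|M_tv\|^2\le\|M_{t-1}v\|^2-\eta r_t^2$. This gives the norm bound and the first inequality.

Let $z_t=v-M_tv$. Then $z_t=z_{t-1}+\eta r_tu_t$ and $\langle u_t,z_{t-1}\rangle=b_t-r_t$. Hence $\|z_t\|^2\le\|z_{t-1}\|^2+\eta(2r_tb_t-r_t^2)$, and so
$$0\le\|z_n\|^2\le\eta\sum_t(2r_tb_t-r_t^2).$$
The second inequality follows from $2rb-r^2\le b^2$. The third follows from $2rb-r^2\le2b^2-r^2/2$. ∎

The operator $M^\top$ is the same product as $M$ in reverse order. Taking expectations in Lemma A.1 therefore gives, for every deterministic $v$,
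$$\mathbb E\|(I-M)v\|^2\le\tau\|v\|_H^2,\qquad \mathbb E\|(I-M^\top)v\|^2\le\tau\|v\|_H^2,\tag{1}$$
$$\sum_{t=0}^{n-1}\mathbb E\|F_tv\|_H^2\le\min\big\{\|v\|^2/\eta,\ 4n\|v\|_H^2\big\}.\tag{2}$$

**Lemma A.2 (Moments of an Epoch).** Fix a dataset and a vector $v\ne0$, and let $\Sigma_v=\mathbb E_\pi[Avv^\top A^\top]$. Then
$$\|\Sigma_v\|_F^K\le\|v\|^{2K-4}\,\mathbb E_\pi\langle v,Mv\rangle^2\quad\text{for even }K,\tag{3}$$
$$\|\Sigma_v\|_F^K\le\|v\|^{2K-2}\,\mathbb E_\pi\|Mv\|^2\quad\text{for all }K\ge1.\tag{4}$$

*Proof.* We work on the finite-dimensional span of $v$ and the inputs. Let $\mathcal T(Z)=\mathbb E_\pi[AZA^\top]$. Its adjoint in the Frobenius inner product is $Z\mapsto\mathbb E_\pi[A^\top ZA]$. Reversing the permutation turns $A$ into $A^\top$, so $\mathcal T$ is self-adjoint.

Let $\Theta=vv^\top$, and let $\nu$ be the spectral measure of $\mathcal T$ at $\Theta$. Its total mass is $\|v\|^4$, and $\int z^2d\nu=\|\Sigma_v\|_F^2$. The permutations are independent, so $\mathbb E_\pi[M\Theta M^\top]=\mathcal T^K\Theta$. This operator is positive semidefinite, and therefore
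$$\int z^Kd\nu=\mathbb E_\pi\langle v,Mv\rangle^2,\qquad \Big(\int z^{2K}d\nu\Big)^{1/2}=\|\mathcal T^K\Theta\|_F\le\operatorname{tr}\mathcal T^K\Theta=\mathbb E_\pi\|Mv\|^2.$$
For $q\ge2$, Hölder's inequality gives $(\int z^2d\nu)^{q/2}\le\|v\|^{2q-4}\int|z|^qd\nu$. Take $q=K$ for (3) and $q=2K$ for (4). ∎

## Appendix B. Proof of the Ceiling

### B.1 Proof of Theorem 4.1

Let $\delta=2\bar{\mathcal R}(K,N;\eta)=\mathbb E\|Mw^*\|_H^2$. Note that $\delta\le1$.

**Step I: Replacing the Target.** Define the deterministic vectors $g=\mathbb E[Mw^*]$ and $\bar w=w^*-g$. They satisfy
$$\|\bar w\|\le2,\qquad\|g\|_H^2\le\delta,\qquad\mathbb E\|Mw^*-g\|_H^2\le\delta.$$
By (1), for every vector $v$,
$$|\langle\bar w,v\rangle|=|\mathbb E\langle w^*,(I-M^\top)v\rangle|\le\sqrt\tau\,\|v\|_H.\tag{5}$$
The outer inequality in (5) is deterministic and holds for all $v$, so it also applies to random vectors. Now decompose
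$$M\bar w=(Mw^*-g)+(I-M)g,\tag{6}$$
and take the inner product with $\bar w$. The first term has $L^2$ norm at most $\sqrt{\tau\delta}$ by (5). The second has $L^2$ norm at most $2\sqrt{\tau\delta}$ by (1). Hence
$$\mathbb E\langle\bar w,M\bar w\rangle^2\le9\tau\delta.$$

**Step II: The Covariance After One Epoch.** Let $\Sigma=\mathbb E[F_N\bar w\bar w^\top F_N^\top]$. It is the expectation of $\Sigma_{\bar w}$ over datasets. For even $K$, Jensen's inequality and (3) give
$$\|\Sigma\|_F\le\big(\mathbb E\|\Sigma_{\bar w}\|_F^K\big)^{1/K}\le(2^{2K-4}\cdot9\tau\delta)^{1/K}\le4(\tau\delta)^{1/K}.\tag{7}$$
This bound is trivial if $\bar w=0$.

**Step III: Continuing on Fresh Data.** Let $G=\frac1N\sum_{t=0}^{N-1}\mathbb E[F_t^\top HF_t]$. Then $\operatorname{tr}G\le\operatorname{tr}H\le1$, and $\|G\|\le1/(\eta N)$ by (2). Hence
$$\|G\|_F\le\min\{1,(\eta N)^{-1/2}\}.$$
The first $N$ samples are independent of the later ones. Since $K\ge2$, (7) gives
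$$\frac1N\sum_{n=N}^{2N-1}\mathbb E\|F_n\bar w\|_H^2=\langle G,\Sigma\rangle\le\|G\|_F\|\Sigma\|_F\le4K^{1/K}\delta^{1/K}\le6\delta^{1/K}.$$
By (2), the same average with $g$ in place of $\bar w$ is at most $8\delta$. Because $w^*=\bar w+g$, we conclude that
$$\frac1N\sum_{n=N}^{2N-1}\bar{\mathcal R}(1,n;\eta)\le6\delta^{1/K}+8\delta\le14\,\delta^{1/K}\le20\,\bar{\mathcal R}(K,N;\eta)^{1/K}.$$
This proves (i).

**Step IV: General $K$.** Let $f_j$ be an orthonormal eigenbasis of $H$, and put $m_j=\mathbb E\langle M\bar w,f_j\rangle^2$. Since
$$\langle M\bar w,f_j\rangle=\langle\bar w,f_j\rangle-\langle\bar w,(I-M^\top)f_j\rangle,$$
(1) and (5) give $m_j\le9\tau\lambda_j$. By (1) and (6), we also have $\sum_j\lambda_jm_j\le2(1+\tau)\delta$. Hölder's inequality over the indices with $\lambda_j>0$ yields
$$\mathbb E\|M\bar w\|^2\le\Big(\sum_j\lambda_jm_j\Big)^{\frac\gamma{1+\gamma}}\Big(\sum_j\lambda_j^{-\gamma}m_j\Big)^{\frac1{1+\gamma}}\le9(1+\tau)\,(\operatorname{tr}H^{1-\gamma})^{\frac1{1+\gamma}}\,\delta^{\frac\gamma{1+\gamma}}.$$
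Put $\kappa=(1+1/\gamma)K$. Using (4) in Step II gives $\|\Sigma\|_F\le C(1+\tau)^{1/K}\delta^{1/\kappa}$. For $K\ge2$ we have $\|G\|_F(1+\tau)^{1/K}\le(1+K)^{1/K}\le2$. Step III then bounds the average one-pass risk by $(2C+8)\delta^{1/\kappa}$, which proves (ii). ∎

### B.2 Proof of Theorem 4.2

Let $\kappa=K$ in the even case and $\kappa=(1+1/\gamma)K$ in the odd case. If $\sigma>0$, then $N'\lesssim N^2$ by Theorem 6.1(iii), which is proved independently in Appendix D. If $\rho(n)=0$ for some $n$, then $N'$ is bounded. So assume that $\sigma=0$ and that $\rho$ is positive.

Put $u(n)=-\log\rho(n)$. By (2) with $\eta=1$, we have $u(n)\ge\log n$. Theorem 4.1 gives $\bar{\mathcal R}^*(K,N)\ge(c\rho(2N))^\kappa$. Also, $N'(K,N)>n$ means that $\rho(n)>\bar{\mathcal R}^*(K,N)$. Therefore
$$N'(K,N)>n\quad\Longrightarrow\quad u(n)\le\kappa\,u(2N)+C\kappa.\tag{8}$$

Suppose that the $\liminf$ exceeds some $L>\kappa$. Then $N'(K,N)>2\lceil N^L\rceil$ for all $N\ge N_0$, for some $N_0\ge2$. Define $N_{j+1}=\lceil N_j^L\rceil$. By (8),
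$$u(2N_{j+1})\le\kappa\,u(2N_j)+C\kappa,$$
so $u(2N_j)=O(\kappa^j)$. This contradicts $u(2N_j)\ge\log N_j\ge L^j\log N_0$.

Finally, suppose that $u(n)=(\varphi+o(1))\log n$, and fix $L>\kappa$. For $n=\lceil N^L\rceil$ and all large $N$, the inequality on the right of (8) fails. Hence $N'(K,N)\le\lceil N^L\rceil$. ∎

## Appendix C. Proofs for the Zipf-distributed Case

We have $(\epsilon_i\theta[0]+s_i\theta[i])^2\ge\frac12s_i^2\theta[i]^2-\epsilon_i^2\theta[0]^2$. Also $s_i^2\ge\frac34$ and $\sum_{i\ge1}p_i\epsilon_i^2\le\frac18$. It follows that, for $1\le m\le\infty$,
$$\sum_{i=0}^mp_i\langle x^{(i)},\theta\rangle^2\ge\frac38\sum_{i=0}^mp_i\theta[i]^2.\tag{9}$$
Similarly $H\preceq2\operatorname{diag}(p_i)$, so $\lambda_j\asymp j^{-a}$.

### C.1 The Multi-Epoch Risk

**Lemma C.1.** For all $K,N,m\ge1$ and $\eta\in(0,1]$,
$$\bar{\mathcal R}(K,N;\eta)\le(1-\eta+2N\epsilon_m)^{2K}+\frac{K(m+1)}{(N\epsilon_m)^2}\,e^{-\eta Np_m/4}.$$

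*Proof.* Let $U=\operatorname{span}(e_0,\dots,e_m)$. Let $V$ be the span of those $e_i$ with $i>m$ whose index occurs in the dataset. The space $U\oplus V$ contains $w^*$ and is invariant under every update.

For one epoch $A$, let $A^\circ$ be the product obtained by replacing $x^{(i)}$ with $e_i$ whenever $i>m$. Each factor changes by at most $\|x^{(i)}x^{(i)\top}-e_ie_i^\top\|=\epsilon_i\le\epsilon_m$. All factors are contractions, so $\|A-A^\circ\|\le N\epsilon_m$.

The operator $A^\circ$ preserves both $U$ and $V$. On $V$ it is diagonal with entries in $[0,1-\eta]$, because every index in the dataset is visited during the epoch.

To bound it on $U$, note that the inputs of a single epoch form an i.i.d. sequence. By (9), each step multiplies the expected squared norm of a vector in $U$ by at most $1-\eta p_m/4$. Thus
$$\mathbb E\|A^\circ|_U\|_F^2\le(m+1)e^{-\eta Np_m/4}.$$
By Markov's inequality and a union bound, $\|A^\circ|_U\|\le N\epsilon_m$ in all $K$ epochs, except with probability at most the second term in the lemma.

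When this holds, each epoch has norm at most $1-\eta+2N\epsilon_m$ on $U\oplus V$, which gives the first term. Otherwise the risk is at most $1$. ∎

**Lemma C.2.** Fix $K$ and let $n=\lceil N^{1/a}\rceil$. There is a constant $C_K$ such that $\bar{\mathcal R}^*(K,N)\ge N^{-C_K}\epsilon_n^{2K}$ for all large $N$.

*Proof.* If $\eta\le1/(4KN)$, then $\|w_{KN}\|\le\frac12$ by Lemma A.1. The risk is then bounded below by a positive constant, by (9).

Now let $\eta>1/(4KN)$, and put $J=\lceil N^{1/(a-1)}\rceil$. Consider the event that index $n$ occurs exactly once in the dataset and that no index exceeds $J$. Its probability is
$$Np_n\Big(1-p_n-\sum_{i>J}p_i\Big)^{N-1}\gtrsim1.$$
Fix such a dataset. With probability $1/N$, the sample with index $n$ comes first in an epoch. In that case $(Ae_0)[n]=-\eta\epsilon_ns_n$, since no later step of the epoch changes this coordinate. Hence $\|\Sigma_{e_0}\|_F\ge\eta^2\epsilon_n^2s_n^2/N$.

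The vector $Me_0$ is supported on coordinates $0,\dots,J$. By (9) and (4),
$$\mathbb E_\pi\|Me_0\|_H^2\ge\tfrac38\,p_J\,\mathbb E_\pi\|Me_0\|^2\ge\tfrac38\,p_J\,(\eta^2\epsilon_n^2s_n^2/N)^K.$$
Both $p_J$ and $\eta$ are at least fixed negative powers of $N$, which proves the lemma. ∎

### C.2 The One-Pass Risk

**Lemma C.3.** Every one-pass gradient method with $T\ge1$ samples satisfies
$$\mathbb E\,\mathcal R(\hat w)\ge c\,T^{-3}\,\epsilon_{\lceil CT^{1/a}\rceil}^2.$$

*Proof.* Let $i_t$ be the index of sample $t$. Put $d_t=c_t(1-v_t[0])$, which is determined before sample $t$ arrives. We first show that the $d_t$ cannot all be small, and then that they create errors in rare coordinates.

*Learning the common feature.* Let $z=e_0-\sum_{i\ge1}(\epsilon_i/s_i)e_i$. Then $\langle z,x^{(0)}\rangle=1$, and $\langle z,x^{(i)}\rangle=0$ for $i\ge1$. Therefore
$$\langle z,\hat w\rangle=\sum_{t=1}^Td_t\mathbf 1\{i_t=0\}.$$
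By Cauchy–Schwarz, Assumption 5.1 and (9),
$$(\langle z,\hat w\rangle-1)^2\le\Big(\sum_i\frac{z[i]^2}{p_i}\Big)\sum_ip_i(\hat w-e_0)[i]^2\le C_1\mathcal R(\hat w).$$
We may assume that $\mathbb E\,\mathcal R(\hat w)\le1/(16C_1)$, since otherwise the lemma holds. Then $\langle z,\hat w\rangle\ge\frac12$ with probability at least $\frac34$.

The expected number of distinct indices among the $T$ samples is at most $\sum_i\min\{1,Tp_i\}\lesssim T^{1/a}$. Choose $n=\lceil C_2T^{1/a}\rceil$, with $C_2\ge1$, so that this expectation is at most $n/4$. Let $\Omega_t$ be the event that at most $n$ distinct indices occur before time $t$. These events decrease in $t$, and $\Pr(\Omega_T)\ge\frac34$.

With probability at least $\frac12$, both $\Omega_T$ and $\langle z,\hat w\rangle\ge\frac12$ hold. In that case $\sum_td_t^2\ge1/(4T)$. Hence
$$\sum_{t=1}^T\mathbb E[d_t^2\mathbf 1_{\Omega_t}]\ge\frac1{8T}.\tag{10}$$

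*Errors in rare features.* Suppose that an index $i\ge1$ occurs at time $t$ and at no other time. Then $v_t[i]=0$, and so $\hat w[i]=d_t\epsilon_is_i$. For a fixed $i$, these events are disjoint over $t$.

Let $n<i\le3n$, so that $p_i\le1/(2T)$. Given a history before time $t$ in which $i$ has not occurred, the event has probability $p_i(1-p_i)^{T-t}\ge p_i/2$. On $\Omega_t$, at least $n$ of the indices in $(n,3n]$ have not occurred. By (9) and (10),
$$\mathbb E\,\mathcal R(\hat w)\gtrsim\sum_{n<i\le3n}p_i\,\mathbb E\,\hat w[i]^2\gtrsim n\,p_{3n}^2\,\epsilon_{3n}^2\sum_t\mathbb E[d_t^2\mathbf 1_{\Omega_t}]\gtrsim T^{-3}\epsilon_{3n}^2.$$
The lemma follows because the overlaps are nonincreasing. ∎

### C.3 Proof of Theorem 5.1

These overlaps decrease faster than any power of $i$, so Assumption 5.1 holds. Define $\Lambda(N)=\frac2a\log N\log\log N$. If $m=N^{b/a+o(1)}$ for a fixed $b>0$, then
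$$\epsilon_m^2=\exp\big(-(b+o(1))\Lambda(N)\big).$$
Every fixed power of $N$ is $\exp(o(\Lambda(N)))$.

Apply Lemma C.1 with $\eta=1$ and $m=\lceil N^{b/a}\rceil$, where $b\in(0,1)$. Since $Np_m\gtrsim N^{1-b}$, the second term is at most $\exp(-cN^{1-b})$ for large $N$. The first term is $\exp(-(bK+o(1))\Lambda(N))$. Letting $b\uparrow1$ gives an upper bound, and Lemma C.2 matches it:
$$\bar{\mathcal R}^*(K,N)=\exp\big(-(K+o(1))\Lambda(N)\big).\tag{11}$$
This proves the first claim.

For fixed $L>0$, we have $\Lambda(N^L)=(L+o(1))\Lambda(N)$. Comparing (11) with its case $K=1$ shows that $N'(K,N)\le\lceil N^L\rceil$ for every $L>K$ and all large $N$.

Now let $0<L<K$. The bound in Lemma C.3 decreases in $T$. So every one-pass gradient method with at most $N^L$ samples has risk at least $\exp(-(L+o(1))\Lambda(N))$. This exceeds (11) for large $N$. One-pass SGD belongs to the class, so $N'(K,N)=N^{K+o(1)}$. ∎

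### C.4 Proof of Theorem 5.2

Assumption 5.1 holds because $2\beta>a+1$. By Lemma C.3, every one-pass gradient method has
$$\mathbb E\,\mathcal R(\hat w)\gtrsim T^{-3-2\beta/a}.\tag{12}$$

For (i), apply Lemma C.1 with $\eta=1$ and $m=\lceil N^{b/a}\rceil$, and let $b\uparrow1$. This gives $\bar{\mathcal R}^*(K,N)\le N^{-2K(\beta/a-1)+o(1)}$. Comparing with (12) proves the claim.

For (ii), take $m=\lceil N^{1/(2a)}\rceil$. Then $N\epsilon_m\to0$ and $Np_m\gtrsim\sqrt N$. For large $N$ and all $K\le\sqrt N$, Lemma C.1 gives
$$\bar{\mathcal R}(K,N;\eta)\le(1-\eta/2)^{2K}+e^{-c\eta\sqrt N}\le2e^{-c'\eta K}.$$
Comparing with (12) completes the proof. ∎

### C.5 Proof of Theorem 5.3

Choose $N_1$ large, and define
$$h_j=N_j^{1/3},\qquad N_{j+1}=\lceil e^{3h_j/2}\rceil,\qquad m_j=\lceil N_j^{1/(2a)}\rceil.$$
Set $\epsilon_i=e^{-h_j}$ for $m_j\le i<m_{j+1}$, and $\epsilon_i=e^{-h_1}$ for $i<m_1$. Assumption 5.1 holds, since
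$$\sum_i\epsilon_i^2/p_i\lesssim\sum_je^{-2h_j}m_{j+1}^{a+1}\lesssim\sum_je^{-2h_j}N_{j+1}<\infty.$$
Lemma C.1 with $\eta=1$ and $m=m_j$ gives $\bar{\mathcal R}^*(2,N_j)\lesssim N_j^4e^{-4h_j}$.

If $T\le e^{h_j/2}$ and $j$ is large, then $\lceil CT^{1/a}\rceil<m_{j+1}$. By Lemma C.3, the one-pass risk is then at least $ce^{-7h_j/2}$. This exceeds $\bar{\mathcal R}^*(2,N_j)$ for large $j$, so $N'(2,N_j)>e^{h_j/2}$. ∎

## Appendix D. Proof of Theorem 6.1

**(i) One-Hot Inputs.** Put $q_i=(1-\eta\mu_i^2)^2$. The updates commute, and the number of samples with index $i$ is binomial. As in Yan et al. (2025), this gives
$$\bar{\mathcal R}(K,N;\eta)=\frac12\sum_ip_i\mu_i^2\,w^*[i]^2\,(1-p_i+p_iq_i^K)^N.$$
By Jensen's inequality, $1-p_i+p_iq_i^K\ge(1-p_i+p_iq_i)^K$. Hence $\bar{\mathcal R}(K,N;\eta)\ge\bar{\mathcal R}(1,KN;\eta)$ for every $\eta$, and so $N'\le KN$.

**(ii) Isotropic Prior.** Let $f_j$ be an orthonormal eigenbasis of $H$. By (1), $(\mathbb E\|M^\top f_j\|^2)^{1/2}\ge1-\sqrt{KN\lambda_j}$. Therefore
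$$\bar{\mathcal R}(K,N;\eta)=\frac12\sum_j\lambda_j\,\mathbb E\|M^\top f_j\|^2\ge\frac18\sum_{j:\,KN\lambda_j\le1/4}\lambda_j\gtrsim(KN)^{-1+1/a}.$$
Summing (2) over $v=f_j$, with $\eta=1$, gives
$$\rho(n)\le\frac1{2n}\sum_j\min\{1,4n\lambda_j\}\lesssim n^{-1+1/a}.$$
Together these bounds give $N'\lesssim KN$.

**(iii) Label Noise.** If $\|w^*\|_H=0$, then $N'=0$. Otherwise, condition on the input matrix $X$ and on the permutations. The output is $S(Xw^*+\xi)$, where the linear map $S$ does not depend on the noise vector $\xi\in\mathbb R^N$.

Let $w^\circ=SXw^*$. Since $\|Xw^*\|^2\le N$, we have $\|w^\circ\|_H^2\le N\|H^{1/2}S\|_F^2$. Hence
$$2\,\mathbb E_\xi\,\mathcal R(w_{KN})=\|w^\circ-w^*\|_H^2+\sigma^2\|H^{1/2}S\|_F^2\ge\|w^\circ-w^*\|_H^2+\frac{\sigma^2}N\|w^\circ\|_H^2\ge\frac{\sigma^2\|w^*\|_H^2}{N+\sigma^2}.$$
So $\bar{\mathcal R}^*(K,N)\gtrsim1/N$, uniformly in $K$.

For one-pass SGD, the error $\theta_t=w_t-w^*$ satisfies
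$$\mathbb E\|\theta_{t+1}\|^2\le\mathbb E\|\theta_t\|^2-\eta\,\mathbb E\|\theta_t\|_H^2+\eta^2\sigma^2.$$
Summing over $t<n$ with $\eta=n^{-1/2}$ gives $\rho(n)\le(1+\sigma^2)/(2\sqrt n)$. Therefore $N'\lesssim N^2$. ∎
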